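\documentclass[journal,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{\bf{Theorem}}
\newtheorem{definition}[theorem]{\bf{Definition}}
\newtheorem{proposition}[theorem]{\bf{Proposition}}
\newtheorem{corollary}[theorem]{\bf{Corollary}}

\begin{document}
\title{A Short Proof of the Convexity Criterion\\ for Jensen $q$-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jensen $q$-differences are nonextensive relatives of the
Jensen-Shannon divergence. Martins, Aguiar, and Figueiredo showed
that, for $q\ge 0$ and $\varphi$ of class $C^2$ on $[0,1]$, the
$q$-difference of the $\varphi$-entropy is convex for every choice of
weights if and only if $\varphi$ is convex and $-1/\varphi''$ is
$(2-q)$-convex. This paper gives a shorter proof, in which one
quadratic form is minimized in two different orders. Both
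implications come out together, zeros of $\varphi''$ are allowed
(with $1/0=+\infty$), and an exact criterion for each fixed weight
vector is obtained on the way. For Tsallis entropies on finite
alphabets, the criterion can be bypassed altogether: the joint
convexity of the Jensen-Tsallis $q$-difference for $q\in[0,1]$, and
its known upper and lower bounds, are read off a single variational
formula.
\end{abstract}

\section{Introduction}
The Jensen-Shannon divergence (JSD) measures how far the entropy of a
mixture exceeds the average entropy of its components \cite{Lin1991}.
The same gap can be formed for any entropy of the type
$-\sum_j\varphi(z_j)$. Being a difference of two concave functions, it
need not be convex. Burbea and Rao found that its convexity is
governed by the concavity of $1/\varphi''$ \cite{Burbea1982}, a
condition that later became standard in the study of functional
inequalities \cite{Latala2000,Chafai2004}.

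In the nonextensive setting \cite{Daroczy1970,Tsallis1988}, entropies
are averaged with the weights $\pi_t^q$ in place of $\pi_t$. Martins,
Aguiar, and Figueiredo called the resulting gap a \emph{Jensen
$q$-difference} \cite{Martins2008}; see also \cite{Martins2009}. Their
central result, \cite[Proposition~7]{Martins2008}, extends the
Burbea-Rao criterion to these quantities. It opens their study of the
convexity and extrema of the \emph{Jensen-Tsallis $q$-difference}
(JTqD), which is the case of the Tsallis entropy.

This paper proves these results again, by simpler means. It has two
contributions:
\begin{itemize}
\item
A proof of the criterion, for all $q\ge0$ and all
$\varphi\in C^2[0,1]$, whose only tool is the minimum of a parabola.
The Hessian of the $q$-difference and the Jensen $(2-q)$-difference of
$1/\varphi''$ turn out to be two partial minima of the same quadratic
form. Hence one is nonnegative exactly when the other is.
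\item
A derivation, for finite alphabets, of the joint convexity
($q\in[0,1]$) and the bounds of the JTqD from one variational formula.
It uses no Hessian, no $q$-convexity, and no Lagrange multipliers.
\end{itemize}
No result of \cite{Martins2008} is assumed. The underlying devices,
namely Schur complements and the Arimoto-Blahut representation of
mutual information, are classical; what is proposed here is their use
for $q$-differences.

Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:criterion} proves the criterion and compares the
proof with earlier ones. Section~\ref{sec:jtqd} treats the JTqD, and
Section~\ref{sec:conclusion} concludes. Two side issues, the role of
the weights and countable alphabets, are left to the Appendix.

\section{Entropies and $q$-Differences}\label{sec:prelim}
Throughout, $q\ge0$, and $\Delta^{n-1}$ is the set of probability
vectors in $\R^n$. We set $0^q:=0$, also when $q=0$. A \emph{weight
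vector} is a $\pi\in\Delta^{m-1}$ with $m\ge2$ and all $\pi_t>0$.
Nothing is lost by this: zero weights can be deleted, and the
differences below vanish when $m=1$. For $a=(a_1,\ldots,a_m)$, we write
\[
\bar a:=\sum_{t=1}^m\pi_t a_t .
\]

\subsection{Tsallis Entropies}
The $q$-logarithm is $\ln_q x:=(x^{1-q}-1)/(1-q)$, with $\ln_1:=\ln$.
On $(0,\infty)$ it is concave, has derivative $x^{-q}$, and vanishes
at $1$. The \emph{Tsallis entropy} of $p\in\Delta^{n-1}$ is
\begin{equation}
S_q(p):=\sum_{j=1}^n\eta(p_j),\qquad \eta(x):=-x^q\ln_q x,
\end{equation}
with $\eta(0):=0$. The function $\eta$ is concave and nonnegative on
$[0,1]$. Since $\eta(x)=(x^q-x)/(1-q)$ for $q\ne1$, and
$\eta(x)=-x\ln x$ for $q=1$, it obeys the product rule
\begin{equation}\label{eq:product}
\eta(xy)=y^q\,\eta(x)+x\,\eta(y).
\end{equation}

\subsection{$q$-Convexity and $q$-Differences}
The next two definitions come from \cite{Martins2008}. The first is
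stated for possibly infinite functions, so that it applies to
$1/\varphi''$ when $\varphi''$ has zeros. For $0<\kappa\le1$, the
associated notion of convexity goes back to Breckner; see
\cite{Hudzik1994}.

\bigskip
\begin{definition}
Let $\kappa\in\R$. A function $g:[0,1]\to(0,+\infty]$ is
\emph{$\kappa$-concave}, and $-g$ is \emph{$\kappa$-convex}, if
\begin{equation}
g(\lambda x+(1-\lambda)y)\ge\lambda^\kappa g(x)+(1-\lambda)^\kappa g(y)
\end{equation}
for all $x,y\in[0,1]$ and $\lambda\in(0,1)$.
\end{definition}

\bigskip
\begin{definition}
The \emph{Jensen $q$-difference} of a function $\Psi$, with weight
vector $\pi$, is
\begin{equation}\label{eq:qdiff}
T^\pi_{q,\Psi}(x_1,\ldots,x_m):=\Psi(\bar x)-\sum_{t=1}^m\pi_t^q\,\Psi(x_t).
\end{equation}
The JTqD is $T_q^\pi:=T^\pi_{q,S_q}$; for $q=1$, it is the JSD.
\end{definition}

\section{Convexity of Jensen $q$-Differences}\label{sec:criterion}

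\subsection{The Criterion}
Part \emph{(ii)} of the following proposition is
\cite[Proposition~7]{Martins2008}, with the quantifier on the weights
made explicit (the Appendix shows that it is needed). Part \emph{(i)}
is a finer statement, for one weight vector at a time.

\bigskip
\begin{proposition}\label{prop:criterion}
Let $q\ge0$, let $\varphi:[0,1]\to\R$ be of class $C^2$, and let
$\Psi(z):=-\sum_{j=1}^n\varphi(z_j)$. Put $g:=1/\varphi''$, with
$1/0:=+\infty$.
\begin{enumerate}
\item[\emph{(i)}] For a given weight vector $\pi$, the function
$T^\pi_{q,\Psi}$ is convex on $[0,1]^{nm}$ if and only if $\varphi$ is
convex and, for all $a\in[0,1]^m$,
\begin{equation}\label{eq:condition}
g(\bar a)\ge\sum_{t=1}^m\pi_t^{2-q}\,g(a_t).
\end{equation}
\item[\emph{(ii)}] $T^\pi_{q,\Psi}$ is convex for every weight vector
if and only if $\varphi$ is convex and $-1/\varphi''$ is
$(2-q)$-convex.
\end{enumerate}
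\end{proposition}
\begin{IEEEproof}
\emph{(i)} The $q$-difference is a sum of $n$ copies of
$\sum_t\pi_t^q\varphi(a_t)-\varphi(\bar a)$, in disjoint groups of
variables. It is therefore convex exactly when the Hessian form
\[
H_a(b):=\sum_t\pi_t^q\,\varphi''(a_t)\,b_t^2-\varphi''(\bar a)\,\bar b^{\,2}
\]
is nonnegative for all $a\in[0,1]^m$ and $b\in\R^m$. Taking all $a_t$
equal, and $b\neq0$ with $\bar b=0$, shows that this requires
$\varphi''\ge0$, which we now assume.

Fix $a$. We claim that $H_a\ge0$ is equivalent to
\eqref{eq:condition}. If $\varphi''(\bar a)=0$, both hold. Otherwise,
consider the following quadratic form in $(b,s)\in\R^m\times\R$:
\[
Q(b,s):=g(\bar a)\,s^2-2s\,\bar b+\sum_t\pi_t^q\,\varphi''(a_t)\,b_t^2 .
\]
Recall that $\inf_x(cx^2-2ux)=-u^2/c$ for $c>0$, and that the infimum
is $-\infty$ if $c=0\ne u$. Applying this to the variable $s$, or else
to each variable $b_t$, gives
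\begin{align}
\inf_s Q(b,s)&=H_a(b),\label{eq:mins}\\
\inf_b Q(b,s)&=s^2\Big[g(\bar a)-\sum_t\pi_t^{2-q}g(a_t)\Big]
\quad(s\ne0).\label{eq:minb}
\end{align}
Since $Q(b,0)\ge0$ in any case, $H_a\ge0$ and \eqref{eq:condition}
both say that $Q\ge0$.

\emph{(ii)} Condition \eqref{eq:condition}, for all weight vectors
with $m=2$, is the definition of $(2-q)$-concavity of $g$. It extends
to every $m$ by induction: with $\mu:=1-\pi_1$ and
$a':=\sum_{t>1}(\pi_t/\mu)\,a_t$,
\[
g(\bar a)\ge\pi_1^{2-q}g(a_1)+\mu^{2-q}g(a')\ge\sum_t\pi_t^{2-q}g(a_t).
\]
\end{IEEEproof}

\subsection{Relation to Earlier Proofs}
The proof in \cite{Martins2008}, which extends that of
\cite{Burbea1982}, also starts from the Hessian. It gets
$\varphi''\ge0$ in the same way, and relies on the same induction. It
then treats the two implications separately. For necessity, it
substitutes the specially chosen direction
$b_t=\pi_t^{1-q}/\varphi''(a_t)$ and factors the result. For
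sufficiency, it builds two auxiliary vectors from square roots and
runs a chain of estimates beginning with the Cauchy-Schwarz
inequality. Both steps divide by $\varphi''$, whose zeros are not
discussed.

Identities \eqref{eq:mins}--\eqref{eq:minb} replace both steps and
cover those zeros. No direction has to be guessed and no estimate is
made. They also account for the exponent: $\pi_t^{2-q}$ is the ratio
$u^2/c$ for $u=\pi_t$ and $c=\pi_t^q$. In matrix terms, they compare
the two Schur complements of one bordered matrix, a textbook technique
\cite[Appendix~A.5.5]{Boyd2004}.

Other arguments are available for $q=1$. Chafa\"{\i} obtains
sufficiency from the joint convexity of
$(u,v)\mapsto\varphi''(u)v^2$, or alternatively from the
Cauchy-Schwarz inequality \cite[Proposition~4]{Chafai2004}. Hansen and
Zhang prove a matrix form of the equivalence between that joint
convexity and the concavity of $1/\varphi''$, through a generalized
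eigenvalue problem \cite[Theorem~2.1]{Hansen2015}. The corresponding
criterion for Bregman divergences is due to Bauschke and Borwein
\cite{Bauschke2001}.

\section{The Jensen-Tsallis $q$-Difference}\label{sec:jtqd}

\subsection{A Variational Formula}
In \cite{Martins2008}, joint convexity of the JTqD is deduced from the
criterion and a power mean inequality, and each bound has its own
proof. That route needs some care at the boundary, because $\eta$ is
not of class $C^2$ at the origin when $q<2$. The next proposition gives
a direct route, valid on the closed simplex.

For $q=1$, the formula is that of Arimoto \cite{Arimoto1972} and
Blahut \cite{Blahut1972}. Related formulas for generalized mutual
informations appear in \cite{Venkatesan2006,Kamatsuka2024}. The two
ingredients of the proof are also known: the chain rule for Tsallis
entropies and the nonnegativity of the Tsallis relative entropy
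\cite{Daroczy1970,Furuichi2006}. Both are verified below.

\bigskip
\begin{proposition}\label{prop:variational}
For $q\ge0$ and $p_1,\ldots,p_m\in\Delta^{n-1}$,
\begin{equation}\label{eq:variational}
T_q^\pi(p_1,\ldots,p_m)=S_q(\pi)+
\sup_r\sum_{t,j}\pi_t^q\,p_{tj}^q\,\ln_q r_{tj},
\end{equation}
where $r$ ranges over the $m\times n$ matrices with positive entries
such that $\sum_t r_{tj}=1$ for each $j$.
\end{proposition}
\begin{IEEEproof}
Let $w_{tj}:=\pi_tp_{tj}$. All sums below are restricted to the pairs
with $w_{tj}>0$; for these, let $\rho_{tj}:=w_{tj}/\bar p_j$ be the
posterior probability of $t$ given $j$. Apply \eqref{eq:product} to the
two factorizations $w_{tj}=p_{tj}\pi_t=\rho_{tj}\bar p_j$ and sum:
\begin{equation}\label{eq:chain}
\sum_t\pi_t^qS_q(p_t)+S_q(\pi)
=-\sum_{t,j}w_{tj}^q\ln_q\rho_{tj}+S_q(\bar p).
\end{equation}
In other words,
\begin{equation}\label{eq:posterior}
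T_q^\pi(p_1,\ldots,p_m)=S_q(\pi)+\sum_{t,j}w_{tj}^q\ln_q\rho_{tj}.
\end{equation}
Since $\ln_q$ lies below its tangent at $\rho_{tj}$,
\[
w_{tj}^q\,(\ln_q r_{tj}-\ln_q\rho_{tj})\le\bar p_j^{\,q}\,(r_{tj}-\rho_{tj}).
\]
The sum of the right side over $t$ is at most $0$. Thus no $r$ gives a
larger value in \eqref{eq:variational} than $\rho$ gives in
\eqref{eq:posterior}, and that value is approached as $r\to\rho$.
\end{IEEEproof}

\subsection{Properties of the JTqD}
The three statements below recover Corollaries~9 and~10 and
Propositions~11 and~12 of \cite{Martins2008}. Alphabets are finite
here; for countable ones, see the Appendix. For $q>1$, the bounds also
appear in \cite{Furuichi2006}.

\bigskip
\begin{corollary}\label{cor:joint}
If $q\in[0,1]$, then $T_q^\pi$ is jointly convex on
$(\Delta^{n-1})^m$.
\end{corollary}
\begin{IEEEproof}
The map $x\mapsto x^q$ is concave on $[0,1]$, and $\ln_q r_{tj}\le0$.
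Hence \eqref{eq:variational} is a supremum of convex functions.
\end{IEEEproof}

\bigskip
\begin{corollary}\label{cor:bounds}
For every $q\ge0$, we have $T_q^\pi\le S_q(\pi)$, with equality if and
only if $p_1,\ldots,p_m$ have pairwise disjoint supports (which is
possible exactly when $n\ge m$). Moreover,
\begin{equation}
T_q^\pi\ge
\begin{cases}
0, & q\ge1,\\
S_q(\pi)\,(1-n^{1-q}), & q\in[0,1].
\end{cases}
\end{equation}
The first lower bound is attained when all $p_t$ are the same point
mass, and the second when all $p_t$ are uniform.
\end{corollary}
\begin{IEEEproof}
Each term of the sum in \eqref{eq:posterior} is nonpositive, and is
zero only if $\rho_{tj}=1$. This gives the upper bound and its equality
case. For the lower bounds, put $r_{tj}=\pi_t$ in
\eqref{eq:variational}:
\begin{equation}\label{eq:lower}
T_q^\pi(p_1,\ldots,p_m)\ge\sum_t\eta(\pi_t)\Big(1-\sum_jp_{tj}^q\Big).
\end{equation}
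Equality holds if $p_1=\cdots=p_m$, because then $\rho_{tj}=\pi_t$. If
$q\ge1$, the inner sum is at most $1$, its value at a point mass. If
$q\le1$, concavity of $x^q$ shows that it is at most $n^{1-q}$, its
value at the uniform distribution.
\end{IEEEproof}

\bigskip
The equality case of \eqref{eq:lower} also shows that the range in
Corollary~\ref{cor:joint} cannot be enlarged when $n\ge2$. Indeed,
$T_q^\pi(p,\ldots,p)=S_q(\pi)(1-\sum_jp_j^q)$ is strictly concave in
$p$ for $q>1$. Convexity in a single argument survives up to $q=2$.

\bigskip
\begin{proposition}\label{prop:separate}
As a function of any one $p_t$, the JTqD is convex if $q\in[0,2]$ and
concave if $q\ge2$.
\end{proposition}
\begin{IEEEproof}
Take $t=1$, fix $j$, and let $x:=p_{1j}$ and
$z:=\sum_{t>1}\pi_tp_{tj}$. By \eqref{eq:product}, the part of
$T_q^\pi$ that involves $x$ is
\[
\eta(\pi_1x+z)-\pi_1^q\eta(x)
=x\,\eta(\pi_1)+\big[\eta(\pi_1x+z)-\eta(\pi_1x)\big].
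\]
For $q>0$, the bracket equals $\int_0^z\eta'(\pi_1x+u)\,du$. Here
$\eta'(y)=(qy^{q-1}-1)/(1-q)$, or $-1-\ln y$ if $q=1$, which is convex
for $q\le2$ and concave for $q\ge2$. For $q=0$, the bracket is constant
on $x>0$ and no smaller at $x=0$, hence convex.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
The convexity criterion for Jensen $q$-differences expresses the fact
that the minimum of a quadratic form can be taken in either order. The
joint convexity and the bounds of the JTqD rest on even less: a product
rule and one tangent line of the $q$-logarithm. In both arguments, an
auxiliary variable removes the term that couples the $m$ arguments,
after which they can be handled one at a time.

\appendix

\emph{The weights.} For $q<1$, convexity for one weight vector does not
imply $(2-q)$-concavity of $g=1/\varphi''$. Choose
$\varepsilon\in(0,1)$ with
$(1+\varepsilon)/(1-\varepsilon)\le2^{1-q}$, choose
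$K>(2-q)/\varepsilon$, and take $\varphi$ with
$g(x)=1-\varepsilon\sin Kx$. For $\pi=(1/2,1/2)$, condition
\eqref{eq:condition} holds, because
\[
g(\bar a)\ge1-\varepsilon\ge2^{q-1}(1+\varepsilon)
\ge2^{q-2}\big(g(a_1)+g(a_2)\big).
\]
However, $(2-q)$-concavity would give
$g(\lambda)\ge(1-\lambda)^{2-q}g(0)$, hence $g'(0)\ge-(2-q)$, whereas
$g'(0)=-\varepsilon K$. For $q>1$, we have $\sum_t\pi_t^{2-q}>1$, so
\eqref{eq:condition} with equal $a_t$ forces $g\equiv+\infty$. In that
range, the criterion is met only by affine $\varphi$.

\emph{Countable alphabets.} It is noted in \cite{Martins2008} that the
upper bound, the nonnegativity for $q\ge1$, and
Proposition~\ref{prop:separate} persist when $t$ and $j$ range over
countable sets. We check this wherever both terms of \eqref{eq:qdiff}
are finite. All series in \eqref{eq:chain} have terms of constant sign,
so that identity remains valid and gives $T_q^\pi\le S_q(\pi)$. For
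$q\ge1$, Jensen's inequality for $\eta$ and $\pi_t\ge\pi_t^q$ give
\[
S_q(\bar p)\ge\sum_t\pi_tS_q(p_t)\ge\sum_t\pi_t^qS_q(p_t).
\]
Finally, Proposition~\ref{prop:separate} was proved for one $j$ at a
time, and the resulting inequalities can be summed.

\end{document}
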